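\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Sharp Long-Time Error Bounds for Higher-Order Moment Closures of
SIS Epidemics on High-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the accuracy of nonlinear moment closures for the stochastic
susceptible-infected-susceptible (SIS) process on a directed, weighted network
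with independent initial states. The closure of order $k$ tracks all sets of at
most $k$ nodes and neglects higher cumulants. Its accuracy is governed by a
parameter $\epsilon$ that is read off from the first-order mean-field
trajectory. For $k\le 1/(C\epsilon)$, we prove that the closure does not blow up
and gives every infection probability with error $O(k!\,(C\epsilon)^k)$, over
times exponentially long in $1/\epsilon$. Here $C$ is a large absolute constant,
and nothing is assumed about the size, symmetry, or clustering of the network.
On a $d$-regular graph with reproduction number $R\neq1$ close to one,
$\epsilon$ is of order $1/(d(R-1)^2)$, provided that for $R>1$ the initial
infection probabilities are at least of endemic order. The complete graph shows
that the power of $\epsilon$, the factorial, and the time scale are optimal up
to constants. As an application, for fixed $R>1$ we express the endemic
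prevalence of any $d$-regular graph in terms of its closed walks, with error
$O(d^{-2})$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The susceptible-infected-susceptible (SIS) process is the standard model of an
infection that circulates in a contact network without conferring
immunity~\cite{KMS}. It is a Markov chain with $2^n$ states, so most
quantitative work on it rests on \emph{moment closure}: one writes equations for
the joint probabilities of at most $k$ nodes and expresses those of $k+1$ nodes
through them. The first-order closure is the $N$-intertwined mean-field
approximation (NIMFA)~\cite{VOK}, which bounds the infection probabilities from
above~\cite{SK}. Ogura and Preciado~\cite{OP} retained all pairs of nodes and
obtained a linear bound on the decay rate that is strictly better than the
first-order one. A sparser bound of the same kind appears in~\cite{MPO}.
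Nonlinear closures beyond first order, which also describe the endemic phase,
are in wide use~\cite{KMS,CVM,MF,Overton,TWS}.

However, what one gains by raising the order is known mainly from simulation.
The linear bounds of~\cite{OP,MPO} come without an estimate of the remaining
error, and they are uninformative above their thresholds. For nonlinear
closures, even the relation to the stochastic process is unclear, as \cite{OP}
points out in connection with~\cite{CVM}. The survey~\cite{Kuehn} discusses this
problem for closures in general.

This paper determines the gain for the cumulant closures, which go back to
Whittle~\cite{Whittle}. We introduce a parameter $\epsilon$ that compares the
strength of a single contact with the stability of the NIMFA trajectory. Away
from the threshold and from very small seeds, it is typically of the order of
the reciprocal of the minimum degree. For independent initial states and
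$k\le1/(C\epsilon)$, we prove that the closure of order $k$ has error
\[
 O\bigl(k!\,(C\epsilon)^k\bigr)
\]
at every node, up to times exponentially long in $1/\epsilon$. The constants are
absolute. Thus each order gains one power of $\epsilon$, whatever the short
cycles of the network, and an order proportional to $1/\epsilon$ is
exponentially accurate. We also compute the leading error of every order on the
complete graph, and find that the bound can be improved only in its constants.
Our constant $C$ is large, so the result is an asymptotic one.

The closest earlier results are of three kinds. On general networks, error
estimates for the first-order closure on finite time intervals are given
in~\cite{HK,SKar}. Allmeier and Gast~\cite{AG} construct a refinement with error
$O(n^{-2})$ on finite time intervals for heterogeneous systems whose pairwise
rates are $O(1/n)$. For well-mixed populations, higher-order size expansions are
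available~\cite{GBT}, and the improvement of cumulant closures with their order
was found by asymptotic expansion in~\cite{Nasell,Grima}. For exchangeable
particle systems, correlations of all orders are estimated rigorously
in~\cite{PPS,Duerinckx,HR}, and uniformly in time in~\cite{BD}. To our
knowledge, no earlier result treats closures of arbitrary order on general
networks, where the degrees may be much smaller than $n$, or does so on the
metastable time scale.

We take from this literature the idea that a cumulant of order $r+1$ should
scale as the $r$th power of a small parameter. We also use the duality of the
contact process~\cite{Liggett} and weights from the classical method of
majorants. A Markov chain on subsets is used to control a non-exchangeable
hierarchy in~\cite{LYZ}. The step that gives long times here is to estimate the
cumulants of the \emph{closure} only, and to compare with the true process
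through a maximum principle.

Section~\ref{sec:problem} defines the closures and the parameter $\epsilon$.
Section~\ref{sec:main} states and proves the error bound.
Section~\ref{sec:examples} evaluates $\epsilon$, derives the prevalence formula
for regular graphs, and establishes sharpness.

\subsection{Mathematical preliminaries}

The letters $S$ and $T$ denote subsets of $\{1,\dots,n\}$. We write $S+j$ and
$S-i$ for $S\cup\{j\}$ and $S\setminus\{i\}$. For a vector $w$, let
$w^S=\prod_{i\in S}w_i$ and $w(S)=\sum_{i\in S}w_i$. Inequalities between
vectors are entrywise, and $\one$ is the all-ones vector.

We identify a set function $(f_S)$ with the polynomial $f=\sum_S f_Sz^S$ in
commuting variables subject to $z_i^2=0$. The coefficient of $z^S$ is also
written $[f]_S$. Each $f$ decomposes uniquely as
$f=f|_{z_i=0}+z_i\partial_if$, where $\partial_if$ does not contain $z_i$. The
operator $z_i\partial_i$ keeps the monomials containing $z_i$ and deletes the
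others, so it obeys the product rule. If $K=\sum_{S\ne\emptyset}\kappa_Sz^S$,
then
\begin{equation}\label{eq:partition}
 [e^K]_S=\sum_{\pi}\prod_{T\in\pi}\kappa_T,
\end{equation}
where $\pi$ runs over the partitions of $S$. This is the usual relation between
moments and cumulants. Given a positive vector $w$ and $\alpha>0$, define
\begin{equation}\label{eq:norm}
 c_r=\frac{r!\,\alpha^r}{(r+1)^2},\qquad
 \|f\|=\max_S\frac{|[f]_S|}{c_{|S|}w^S}.
\end{equation}

\begin{lemma}\label{lem:alg}
The norm and the exponential have the following properties.
\begin{enumerate}
\item $\|ff'\|\le7\|f\|\,\|f'\|$ for all polynomials $f,f'$.
\item If $\|f^{(j)}\|\le\gamma w_j$ for all $j$, then
$\|\sum_jz_jf^{(j)}\|\le4\gamma/\alpha$.
\item If $U=e^K$ and $K_j=\partial_jK$, then
\[
 z_j\partial_jU=z_jK_jU,\qquad U|_{z_j=0}=(1-z_jK_j)U,\qquad
 \partial_jU=K_j\,U|_{z_j=0}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
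The first claim follows from
\[
 \sum_{l=0}^r\binom rlc_lc_{r-l}
 =\frac{r!\,\alpha^r}{(r+2)^2}\sum_{l=0}^r
 \Bigl(\frac1{l+1}+\frac1{r-l+1}\Bigr)^2\le\frac{2\pi^2}{3}c_r .
\]
In the second, the coefficient at a set $S$ of size $r\ge1$ has modulus at most
$\gamma rc_{r-1}w^S$, and $rc_{r-1}\le4c_r/\alpha$. The third follows from
$U=(1+z_jK_j)\exp(K|_{z_j=0})$.
\end{proof}

\section{Problem Statement}\label{sec:problem}

Each node $i\in\{1,\dots,n\}$ is susceptible or infected. An infected node $i$
recovers at rate $\delta_i>0$. An infected node $j$ infects a susceptible node
$i$ at rate $\beta_{ij}\ge0$. We assume that $B=[\beta_{ij}]$ has zero diagonal
and no zero row. The model of~\cite{OP} is the case
\begin{equation}\label{eq:unweighted}
 \beta_{ij}=\beta_ia_{ij},
\end{equation}
where $A=[a_{ij}]$ is the adjacency matrix of a directed graph. Let $p_i(t)$ be
the probability that $i$ is infected at time $t$. Throughout, the states at time
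zero are \emph{independent}. Deterministic initial states are included.

Let $u_S(t)$ be the probability that all nodes of $S$ are susceptible, with
$u_\emptyset=1$. This event is entered when the only infected node of $S$
recovers, and it is left when a node of $S$ is infected from outside. Hence
\begin{equation}\label{eq:exact}
 \dot u_S=[\cL u]_S:=\sum_{i\in S}\delta_i(u_{S-i}-u_S)
 +\sum_{i\in S}\sum_{j\notin S}\beta_{ij}(u_{S+j}-u_S).
\end{equation}
The operator $\cL$ is the generator of the dual process. In particular,
$[\cL f]_S\le0$ if $f_S$ is at least as large as all $f_{S-i}$ and $f_{S+j}$.
We write $\cD=d/dt-\cL$, so that $\cD u=0$.

\begin{definition}
The \emph{closure of order $k$} has unknowns $\kappa_S(t)$, $1\le|S|\le k$. Put
$K=\sum_{1\le|S|\le k}\kappa_Sz^S$ and $\tilde u=e^K$, as
in~\eqref{eq:partition}. The equations are
\[
 [\cD\tilde u]_S=0\qquad(1\le|S|\le k),
\]
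with $\kappa_i(0)=1-p_i(0)$ and $\kappa_S(0)=0$ for $|S|\ge2$. The resulting
approximation of $p_i$ is $p_i^{(k)}=1-\kappa_i$.
\end{definition}

\begin{example}
For $k=1$ we have $\tilde u_{ij}=\tilde u_i\tilde u_j$, and $m=p^{(1)}$ is the
NIMFA solution:
\begin{equation}\label{eq:nimfa}
 \dot m_i=\Phi_i(m):=-\delta_im_i+(1-m_i)(Bm)_i,\qquad m(0)=p(0).
\end{equation}
It stays in $[0,1]^n$. For $k=2$ the unknowns carry the same information as the
$n^2$ variables of~\cite{OP}, and \eqref{eq:exact} is closed by
\[
 \tilde u_{ijl}=\tilde u_{ij}\tilde u_l+\tilde u_{il}\tilde u_j
 +\tilde u_{jl}\tilde u_i-2\tilde u_i\tilde u_j\tilde u_l .
\]
\end{example}

The problem is to estimate $p_i-p_i^{(k)}$. Let $F=Bm$ be the mean-field force
of infection, and let $J=J(t)$ be the Jacobian of $\Phi$ at $m(t)$:
\[
 (Jw)_i=(1-m_i)(Bw)_i-(\delta_i+F_i)w_i .
\]
Since $\Phi$ is quadratic, every vector $w$ satisfies
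\begin{equation}\label{eq:taylor}
 \Phi_i(m-w)=\Phi_i(m)-(Jw)_i-w_i(Bw)_i .
\end{equation}

\begin{definition}\label{def:adm}
A number $\epsilon>0$ is \emph{admissible} on $[0,\bar t]$ if there are a
constant $\lambda\ge1$ and a continuously differentiable \emph{weight}
$w\colon[0,\bar t]\to(0,1]^n$ such that the functions
$g_i=(\dot w_i-(Jw)_i)/w_i$ satisfy
\begin{equation}\label{eq:adm}
 m_i\le\lambda w_i,\qquad (Bw)_i\le g_i,\qquad
 \lambda\beta_{ij}\le\epsilon\,g_iw_i
\end{equation}
for all $i,j$ and $t\in[0,\bar t]$.
\end{definition}

\begin{remark}
The definition involves only the $n$ equations~\eqref{eq:nimfa}. The number
$g_i$, which is positive by~\eqref{eq:adm}, is the rate at which the linearized
equations damp a perturbation at $i$, measured in units of $w_i$. The second
inequality says that this damping controls the nonlinearity. The third says that
a single contact is weak in comparison. For the model~\eqref{eq:unweighted} with
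all $p_i(0)>0$, the choice $w=m$ gives
\[
 \frac1\epsilon=\min_{i,\;t\le\bar t}\ m_i(t)\sum_ja_{ij}m_j(t),
\]
the least mean-field number of infected--infected links at a node.
Proposition~\ref{prop:adm} verifies this choice and gives others.
\end{remark}

\section{Main Result}\label{sec:main}

We measure time by $\Lambda(t)=\int_0^t\max_iF_i(s)\,ds$, which is at most
$t\max_i\sum_j\beta_{ij}$.

\begin{theorem}\label{thm:main}
Let $C=2^{18}$. Suppose that the initial states are independent, that $\epsilon$
is admissible on $[0,\bar t]$ with weight $w$, and that
$1\le k\le1/(C\epsilon)$. Then the closure of order $k$ has a unique solution on
$[0,\bar t]$, and this solution satisfies
\begin{equation}\label{eq:size}
 |p_i^{(k)}-m_i|\le\frac{w_i}{32},\qquad
 |\kappa_S|\le(|S|-1)!\,(C\epsilon)^{|S|-1}w^S\quad(2\le|S|\le k).
\end{equation}
Moreover, for every node $i$ and every $t\in[0,\bar t]$,
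\begin{equation}\label{eq:main}
 |p_i(t)-p_i^{(k)}(t)|\le\bigl(m_i(t)+w_i(t)\bigr)
 \Bigl(k!\,(C\epsilon)^k+\Lambda(t)\,e^{-1/(32\epsilon)}\Bigr).
\end{equation}
\end{theorem}

We will use several times that $x^ke^{-x}\le k!$ for $x\ge0$. It shows that the
second term in~\eqref{eq:main} is smaller than the first as long as
$\Lambda(t)\le e^{1/(64\epsilon)}$. For $k=\lfloor1/(C\epsilon)\rfloor$, the
first term is at most $k!/k^k$, which is exponentially small in $1/\epsilon$.

In the proof we use the norm~\eqref{eq:norm} with the weight $w(t)$, and we set
\[
 \alpha=2^{10}\epsilon,\qquad\theta=\frac1{32},\qquad M=\frac1{8\alpha}.
\]
Then $k\alpha\le2^{-8}$ and $M\ge32$. Subsection~\ref{sub:eq} derives the
equations for the cumulants, and Subsection~\ref{sub:size}
proves~\eqref{eq:size}. Subsection~\ref{sub:tail} shows that a large set is
unlikely to be entirely susceptible in the true process.
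Subsection~\ref{sub:error} combines these estimates.

\subsection{Equations for the cumulants}\label{sub:eq}

In polynomial notation, \eqref{eq:exact} reads
\[
 \cL f=\sum_i\delta_iz_i(f-\partial_if)
 +\sum_{i,j}\beta_{ij}\,z_i\partial_i\bigl(\partial_jf-f|_{z_j=0}\bigr).
\]
Write $K_i=\partial_iK$ and $K_{ij}=\partial_i\partial_jK$. For $f=e^K$,
Lemma~\ref{lem:alg} gives
\[
 \partial_jf-f|_{z_j=0}=\bigl(K_j-1+z_jK_j(1-K_j)\bigr)f .
\]
The product rule now yields $\cL e^K=\cF(K)e^K$, where
\begin{align*}
 \cF(K)&=\sum_iz_i\Bigl(\delta_i(1-K_i)
  +\sum_j\beta_{ij}\bigl(K_{ij}-K_i(1-K_j)+z_jQ_{ij}\bigr)\Bigr),\\
 Q_{ij}&=K_iK_j(1-K_j)+K_{ij}(1-2K_j).
\end{align*}
Thus $\cD\tilde u=(\dot K-\cF(K))\tilde u$. Since $\tilde u$ is invertible, the
closure equations say exactly that $\dot K-\cF(K)$ has no terms of degree at
most $k$. This is an ordinary differential equation with a polynomial right-hand
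side, so its solution is unique and exists as long as it stays bounded.

We subtract the mean-field solution by writing
\[
 K=\sum_i(1-m_i)z_i+H,\qquad H=\sum_{1\le|S|\le k}h_Sz^S .
\]
Then $H(0)=0$, $h_i=m_i-p_i^{(k)}$, and $h_S=\kappa_S$ for $|S|\ge2$. Let
$H_i=\partial_iH$ and $H_{ij}=\partial_i\partial_jH$. Substituting
$K_i=1-m_i+H_i$ gives $\cF(K)=\sum_iz_i(-\dot m_i+G_i+E_i)$, where
\begin{align*}
 G_i&=-(\delta_i+F_i)H_i+(1-m_i)\sum_j\beta_{ij}H_j,\\
 E_i&=\sum_j\beta_{ij}\bigl(H_{ij}+H_iH_j+z_jQ_{ij}\bigr).
\end{align*}
The closure equations become
\begin{equation}\label{eq:h}
 \dot h_S=\sum_{i\in S}[G_i+E_i]_{S-i}\qquad(1\le|S|\le k).
\end{equation}
As $G_i$ has degree at most $k-1$, the discarded terms all come from the $E_i$.
Therefore, for every set $S$,
\begin{equation}\label{eq:defect}
 [\cD\tilde u]_S=-\sum_{i\in S}\ \sum_{T\subseteq S-i,\ |T|\ge k}
 [E_i]_T\,\tilde u_{(S-i)\setminus T}.
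\end{equation}

\subsection{Proof of the cumulant bound \eqref{eq:size}}\label{sub:size}

We show that
\begin{equation}\label{eq:box}
 |h_S|\le\theta\,c_{|S|-1}\,w^S\qquad(1\le|S|\le k)
\end{equation}
for as long as the solution exists in $[0,\bar t]$. This gives existence on the
whole interval, and it implies~\eqref{eq:size}.

Suppose that \eqref{eq:box} holds at some time. Then $\|H_i\|\le\theta w_i$.
Since $c_{r+1}\le k\alpha c_r$ for $r<k$, we also have
$\|H_{ij}\|\le\theta k\alpha w_iw_j$. Lemma~\ref{lem:alg} and \eqref{eq:adm}
give
\[
 \Bigl\|\sum_j\beta_{ij}(H_{ij}+H_iH_j)\Bigr\|
 \le\theta(k\alpha+7\theta)\,w_i(Bw)_i\le\tfrac12\theta g_iw_i .
\]
Because $w\le\one$, multiplication by $K_i$ increases the norm by a factor of at
most $1+7\theta$, and multiplication by $1-2K_j$ by at most $1+14\theta$. Also
$\|1-K_j\|=\|m_j-H_j\|\le(\lambda+\theta)w_j$. Hence
\[
 \|Q_{ij}\|\le(1+7\theta)^2(\lambda+\theta)w_j+(1+14\theta)\theta k\alpha w_j
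 \le2\lambda w_j .
\]
It follows that $\|\beta_{ij}Q_{ij}\|\le2\epsilon g_iw_iw_j$. By
Lemma~\ref{lem:alg},
\[
 \Bigl\|\sum_j\beta_{ij}z_jQ_{ij}\Bigr\|\le\frac{8\epsilon}{\alpha}g_iw_i
 =\tfrac14\theta g_iw_i .
\]
We conclude that \eqref{eq:box} implies
\begin{equation}\label{eq:E}
 \|E_i\|\le\tfrac34\theta g_iw_i .
\end{equation}

The inequalities~\eqref{eq:box} are strict at time zero. Suppose there is a
first time at which one of them is an equality, say
$\pm h_S=\theta c_{|S|-1}w^S$. At that time,
\begin{align*}
 \pm[G_i]_{S-i}
 &=-(\delta_i+F_i)|h_S|\pm(1-m_i)\sum_{j\notin S}\beta_{ij}h_{S-i+j}\\
 &\le\theta c_{|S|-1}w^{S-i}(Jw)_i\qquad(i\in S).
\end{align*}
By \eqref{eq:h}, \eqref{eq:E}, and $g_i>0$,
\[
 \pm\dot h_S\le\theta c_{|S|-1}\sum_{i\in S}w^{S-i}
 \bigl((Jw)_i+\tfrac34g_iw_i\bigr)
 <\frac d{dt}\bigl(\theta c_{|S|-1}w^S\bigr).
\]
This is impossible at a first contact. Thus \eqref{eq:box} and \eqref{eq:E} hold
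throughout $[0,\bar t]$.

\subsection{A bound for large susceptible sets}\label{sub:tail}

For $\sigma\in[0,1]$, define the product function
\[
 V^\sigma_S=\prod_{i\in S}(1-\mu_i),\qquad\mu=m-\sigma w .
\]
A direct calculation from~\eqref{eq:exact} gives
\begin{equation}\label{eq:product}
 [\cD V^\sigma]_S=\sum_{i\in S}V^\sigma_{S-i}
 \Bigl(\Phi_i(\mu)-\dot\mu_i-(1-\mu_i)\sum_{j\in S}\beta_{ij}\mu_j\Bigr).
\end{equation}
In particular, $\cD V^0\le0$. By \eqref{eq:taylor} and \eqref{eq:adm},
\begin{equation}\label{eq:gain}
 \Phi_i(\mu)-\dot\mu_i=\sigma g_iw_i-\sigma^2w_i(Bw)_i
 \ge\sigma(1-\sigma)g_iw_i .
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\ell=\lambda/\epsilon$ and $\tau=e^{-\ell/16}$. For every $S$ and
$t\in[0,\bar t]$,
\[
 u_S\le V^{1/4}_S+\tau\,m(S)+\ell^3\tau\Lambda(t).
\]
\end{lemma}

\begin{proof}
Write $V=V^{1/4}$, $\mu=m-w/4$, and $Z_S=u_S-V_S-\tau m(S)$. At time zero
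$u=V^0\le V$, so $Z\le0$. The function $\max_SZ_S$ is Lipschitz in time, and
almost everywhere its derivative is $\dot Z_S$ for a maximizing set $S$. It is
therefore enough to prove that $\dot Z_S\le\ell^3\tau\max_iF_i$ whenever $S$ is
a maximizer. This is clear for $S=\emptyset$.

Let $S$ be a nonempty maximizer and $i\in S$. From $Z_S\ge Z_{S-i}$ and
$u_S\le u_{S-i}$, we get
\begin{equation}\label{eq:maximizer}
 \mu_iV_{S-i}\ge\tau m_i .
\end{equation}
As $V$ is positive, this gives $\mu_i\ge0$. Then $m_i\ge w_i/4>0$, and
\eqref{eq:maximizer} gives $\mu_i>0$. Since $\mu_i\le m_i$, we also have
$e^{-\mu(S-i)}\ge V_{S-i}\ge\tau$. Consequently
\[
 \mu(S)\le1+\ell/16\le\ell/8 .
\]
By~\eqref{eq:adm}, $\beta_{ij}\le g_iw_i/\ell$ and
$g_iw_i\ge m_iF_i/\lambda^2$. Thus
\eqref{eq:product}--\eqref{eq:maximizer} yield
\[
 [\cD V]_S\ge\Bigl(\frac3{16}-\frac18\Bigr)\sum_{i\in S}g_iw_iV_{S-i}
 \ge\frac{\tau}{16\lambda^2}\sum_{i\in S}\frac{F_im_i^2}{\mu_i}.
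\]
Applying $\cD$ to the set function $S\mapsto m(S)$ gives
\[
 \sum_{i\in S}\Bigl(\dot m_i+\delta_im_i-\sum_{j\notin S}\beta_{ij}m_j\Bigr)
 \ge-\sum_{i\in S}m_iF_i .
\]
At a maximizer $[\cL Z]_S\le0$. Hence
\[
 \dot Z_S\le[\cD Z]_S
 \le\tau\sum_{i\in S}F_i\Bigl(m_i-\frac{m_i^2}{16\lambda^2\mu_i}\Bigr)
 \le4\lambda^2\tau\sum_{i\in S}F_i\mu_i\le\ell^3\tau\max_iF_i ,
\]
where the last step uses $\lambda\le\ell$ and $\mu(S)\le\ell/8$.
\end{proof}

\subsection{Proof of the error bound \eqref{eq:main}}\label{sub:error}

Admissibility passes to shorter intervals, so it suffices to treat $t=\bar t$.
We measure the size of a set by $\nu(S)$, where
\[
 \nu_i=\frac{w_i}{1-m_i+w_i}\in[w_i/2,\,1],
\]
and work on the compact domain
\[
 \Omega=\{(t,S): 0\le t\le\bar t,\ \nu(S)\le2M\text{ at time }t\}.
\]
On $\Omega$ we have $4\alpha\nu(S)\le1$ and $\epsilon w(S)\le2^{-11}$.
Comparing the products factor by factor gives
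\begin{equation}\label{eq:ratio}
 V^0_S\le V^{1/4}_S\le e^{-\nu(S)/4}V^{1/2}_S .
\end{equation}
Since $w_j/(1-m_j+w_j/4)\le4\nu_j$ and
$\sum_{T\subseteq S,\,|T|=r}\nu^T\le\nu(S)^r/r!$, we also have
\begin{equation}\label{eq:sum}
 \sum_{T\subseteq S,\ |T|=r}c_rw^TV^{1/4}_{S\setminus T}
 \le\frac{(4\alpha\nu(S))^r}{(r+1)^2}\,V^{1/4}_S .
\end{equation}

We first claim that
\begin{equation}\label{eq:tilde}
 |\tilde u_S|\le V^{1/4}_S\quad\text{on }\Omega .
\end{equation}
This is clear for the empty set. For $i\in S$, the identity
$z_i\partial_i\tilde u=z_iK_i\tilde u$ reads
\[
 \tilde u_S=(1-m_i)\tilde u_{S-i}
 +\sum_{T\subseteq S-i}h_{T+i}\,\tilde u_{(S-i)\setminus T},
\]
where $h$ vanishes on sets of more than $k$ nodes. By induction on $|S|$,
\eqref{eq:box}, and \eqref{eq:sum}, the right side has modulus at most
$(1-m_i+2\theta w_i)V^{1/4}_{S-i}\le V^{1/4}_S$. This proves the claim.

Next we estimate the defect. Insert \eqref{eq:E} and \eqref{eq:tilde}
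in~\eqref{eq:defect}, and apply \eqref{eq:sum} for each $r\ge k$. Since
$\sum_{r\ge1}(r+1)^{-2}<1$, we obtain on $\Omega$
\begin{align}
 |[\cD\tilde u]_S|
 &\le\theta\sum_{i\in S}g_iw_i\bigl(4\alpha\nu(S-i)\bigr)^kV^{1/4}_{S-i}\notag\\
 &\le\theta\,k!\,(16\alpha)^k\sum_{i\in S}g_iw_iV^{1/2}_{S-i}.
 \label{eq:residual}
\end{align}
The second line uses \eqref{eq:ratio} and $x^ke^{-x}\le k!$.

We compare the error with a multiple of
\[
 X_S=1+V^{1/2}_S-2V^0_S\ge0 .
\]
For $\mu=m-w/2$ we have $0<1-\mu_i\le3/2$ and
\[
 \sum_{j\in S}\beta_{ij}\mu_j\le\sum_{j\in S}\beta_{ij}m_j
 \le\epsilon\,w(S)\,g_iw_i .
\]
Constant set functions are annihilated by $\cD$, and $\cD V^0\le0$. Therefore
\eqref{eq:product} and \eqref{eq:gain} give
\[
 [\cD X]_S\ge\frac18\sum_{i\in S}g_iw_iV^{1/2}_{S-i}\quad\text{on }\Omega .
\]
Set
\[
 \Delta=4\,k!\,(32\alpha)^k+(1+\Lambda(\bar t))\,e^{-1/(32\epsilon)} .
\]
In view of~\eqref{eq:residual}, we have
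\begin{equation}\label{eq:interior}
 |[\cD\tilde u]_S|\le\Delta\,[\cD X]_S\quad\text{on }\Omega .
\end{equation}

Now consider the outer layer of $\Omega$, where $M\le\nu(S)\le2M$. There
$X_S\ge1+V^{1/2}_S/2$ by~\eqref{eq:ratio}, and $m(S)\le\lambda w(S)\le\ell$.
Since $\ell\ge1/\epsilon\ge2^{18}$, we have $\ell^3\tau\le e^{-1/(32\epsilon)}$.
Lemma~\ref{lem:tail}, \eqref{eq:tilde}, and \eqref{eq:ratio} give
\begin{equation}\label{eq:layer}
 |u_S-\tilde u_S|\le2e^{-M/4}V^{1/2}_S+(1+\Lambda(\bar t))e^{-1/(32\epsilon)}
 \le\Delta X_S ,
\end{equation}
because $e^{-M/4}\le k!\,(4/M)^k=k!\,(32\alpha)^k$.

We extend \eqref{eq:layer} to all of $\Omega$ by a maximum principle. Fix a sign
and $\gamma>0$, and suppose that
\[
 Z_S(t)=\pm(u_S-\tilde u_S)-\Delta X_S-\gamma t
\]
has a positive maximum over $\Omega$ at $(t,S)$. Then $t>0$, since
$u(0)=\tilde u(0)$, and $\nu(S)<M$ by~\eqref{eq:layer}. Thus $\Omega$ contains
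all points $(t,S+j)$ and $(t,S-i)$, as well as $(s,S)$ for $s$ slightly less
than $t$. It follows that $\dot Z_S\ge0$ and $[\cL Z]_S\le0$, so
$[\cD Z]_S\ge0$. But \eqref{eq:interior} and $\cD u=0$ give
$[\cD Z]_S\le-\gamma$, a contradiction. Letting $\gamma\to0$, we conclude that
$|u_S-\tilde u_S|\le\Delta X_S$ on $\Omega$.

Singletons belong to $\Omega$ at all times, and $X_{\{i\}}=m_i+w_i/2$. Finally,
\[
 4\,k!\,(32\alpha)^k+e^{-1/(32\epsilon)}
 \le k!\,\epsilon^k\,(4\cdot2^{15k}+2^{5k})\le k!\,(C\epsilon)^k .
\]
This proves~\eqref{eq:main}, and with it Theorem~\ref{thm:main}.\qed

\section{Applications and Sharpness}\label{sec:examples}

\subsection{Admissible values}

In parts 2 and 3 below, the rates have the form~\eqref{eq:unweighted},
$d_i=\sum_ja_{ij}$ is the in-degree of $i$, and $d=\min_id_i$.

\begin{proposition}\label{prop:adm}
The following values of $\epsilon$ are admissible on $[0,\bar t]$.
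\begin{enumerate}
\item If all $p_i(0)>0$, one can take $w=m$ and
\[
 \epsilon=\max_{i,j,\;t\le\bar t}\frac{\beta_{ij}}{m_i(Bm)_i}.
\]
If moreover $p(0)\ge m^*$ for a positive equilibrium $m^*$
of~\eqref{eq:nimfa}, then $m^*$ may replace $m$ in this formula.
\item Suppose that $R>1$, $0<q\le1-1/R$, and that $\beta_id_i\ge R\delta_i$ and
$p_i(0)\ge q$ for all $i$. For every $\bar t$, one can take
$\epsilon=8R/((R-1)qd)$, with $w\le m$.
\item Suppose that $R<1$ and $\beta_id_i\le R\delta_i$ for all $i$. For every
$p(0)$ and $\bar t$, one can take $\epsilon=4/((1-R)^2d)$.
\item Suppose that $\delta_i\le b$, $\sum_j\beta_{ij}\le b$, and
$\beta_{ij}\le\eta b$ for all $i,j$. Let $\dot y=Jy+2b\one$, $y(0)=\one$, and
$Y=\max_{i,\,t\le\bar t}y_i(t)$. One can take $\epsilon=\eta Y^4$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $w=m-v$ with $v$ constant, then \eqref{eq:taylor} gives
\begin{equation}\label{eq:shift}
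 g_iw_i=w_i(Bw)_i+\Phi_i(v).
\end{equation}
We also use the comparison principle for the cooperative
system~\eqref{eq:nimfa}: if $0\le v\le m(0)$ and $\Phi(v)\ge0$, then $m(t)\ge v$
for all $t$ (see~\cite{SK}).

Part 1 follows from \eqref{eq:shift} with $v=0$ and $\lambda=1$, and from
comparison with $m^*$.

In part 2, comparison gives $m\ge q\one$. Take $v=(q/2)\one$ and $\lambda=2$.
Then \eqref{eq:adm} follows from \eqref{eq:shift} and
$\Phi_i(v)\ge q(1-1/R)\beta_id_i/4$.

In part 3, the vector $v=-(1-R)\one$ satisfies $\Phi(v)\ge0$, because
$(2-R)R\le1$. Take $w=(m-v)/2$ and $\lambda=2$. Rescaling a weight does not
change $g$, so $g\ge B(m-v)\ge Bw$ and $g_iw_i\ge(1-R)^2\beta_id_i/2$.

In part 4, $J$ has nonnegative off-diagonal entries and $J\one+2b\one\ge0$, so
$y\ge\one$. Take $w=y/Y^2$ and $\lambda=Y^2$. Then $g_iw_i=2b/Y^2$ and
$w_i(Bw)_i\le b/Y^2$, which gives~\eqref{eq:adm}.
\end{proof}

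In parts 1 and 2, the error~\eqref{eq:main} is relative to $m_i$, and there is
no upper bound on the degrees. On a $d$-regular graph with homogeneous rates,
$R=\beta d/\delta$ is the reproduction number. Parts 2 and 3 then cover both
sides of the threshold down to $|R-1|\gg d^{-1/2}$, when $q$ is of order
$1-1/R$. For fixed $R>1$, part 2 also covers growth from any seed density
$q\gg1/d$.

In part 4 we always have $Y\le3e^{b\bar t}$, since $Jy\le By$. On a fixed time
interval, the closure of order $k$ therefore has error $O(\eta^k)$ on every
network with bounded total rates. If the linearized equations are uniformly
exponentially stable in the maximum norm, then $Y$ is bounded independently of
$\bar t$.

\subsection{The endemic prevalence of regular graphs}

Consider an undirected $d$-regular graph with $\delta_i=1$ and $B=RP$, where
$P=A/d$ and $R>1$. Put $m_*=1-1/R$.

\begin{proposition}\label{prop:regular}
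Fix $R>1$ and $p_0\in(0,1]$, and let $p_i(0)=p_0$ for all $i$. There are
constants $b_1,b_2>0$ such that, for $b_1\log d\le t\le e^{b_2d}$,
\begin{equation}\label{eq:walks}
 \frac1n\sum_ip_i(t)=1-\frac1R-\frac1n\sum_{r\ge2}\frac{\tr A^r}{(Rd)^r}
 +O(d^{-2})\qquad(d\to\infty).
\end{equation}
All constants depend only on $R$ and $p_0$.
\end{proposition}

\begin{proof}
The entries of $m$ are equal, lie between $p_0$ and $m_*$, and converge
exponentially to $m_*$. By Proposition~\ref{prop:adm},
$\epsilon=1/(d\min(p_0,m_*)^2)$ is admissible. Consider the closure of order
two. If $b_2$ is small, Theorem~\ref{thm:main} with $k=1,2$ gives
\[
 p_i=m_i-h_i+O(d^{-2}),\qquad h_i=O(d^{-1}),\qquad h_{ij}=O(d^{-1})
\]
for $t\le e^{b_2d}$. After a time $O(\log d)$ we have $m_i=m_*+O(d^{-2})$. From
then on, \eqref{eq:h} reads, for $i\neq j$,
\begin{align}
 \dot h_i&=-Rh_i+\sum_lP_{il}(h_l+Rh_{il})+O(d^{-2}),\label{eq:one}\\
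 \dot h_{ij}&=-2Rh_{ij}+\sum_{l\ne j}P_{il}h_{lj}+\sum_{l\ne i}P_{jl}h_{il}
 +\frac{2m_*}{R}P_{ij}+O(d^{-2}).\label{eq:two}
\end{align}

The symmetric matrix $\Gamma=(m_*/R)P(RI-P)^{-1}$ satisfies
\[
 -2R\Gamma+P\Gamma+\Gamma P+(2m_*/R)P=0 .
\]
Its entries are $O(d^{-1})$, because those of $P^r$ are at most $1/d$ for
$r\ge1$. The terms $P_{ij}\Gamma_{jj}$ and $P_{ji}\Gamma_{ii}$ omitted
in~\eqref{eq:two} are thus $O(d^{-2})$. The homogeneous part of~\eqref{eq:two}
contracts the maximum norm at rate $2(R-1)$. Hence
$h_{ij}=\Gamma_{ij}+O(d^{-2})$ after a further time $O(\log d)$.

Averaging~\eqref{eq:one} over $i$, we find that $\bar h=n^{-1}\sum_ih_i$ then
obeys
\[
 \frac{d\bar h}{dt}=-(R-1)\bar h+\frac Rn\tr(P\Gamma)+O(d^{-2}).
\]
After another time $O(\log d)$, this gives
$\bar h=\tr(P^2(RI-P)^{-1})/(Rn)+O(d^{-2})$. Expanding the resolvent
proves~\eqref{eq:walks}.
\end{proof}

For translation-invariant long-range models, a correction of this type was
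obtained by perturbation expansion in~\cite{OC}. The term $r=2$
in~\eqref{eq:walks} equals $1/(R^2d)$. The classical pair approximation, which
tracks adjacent pairs only, predicts the prevalence
$1-(R-1/(d-1))^{-1}$~\cite{KMS}. Up to $O(d^{-2})$, it captures this term and no
other. It is therefore accurate to second order exactly when the closed walks of
length at least three contribute $O(d^{-2})$. This holds if any two nodes have a
bounded number of common neighbors. It fails on the complete graph, where the
error remains of order $1/d$.

\subsection{Sharpness on the complete graph}

\begin{proposition}\label{prop:sharp}
On the complete graph with $d+1$ nodes, let $\delta_i=1$, $\beta_{ij}=R/d$ for
$i\ne j$, and $p_i(0)=1-1/R$, where $R>1$. For every $k\ge1$,
\[
 \lim_{t\to\infty}\ \lim_{d\to\infty}\ d^k\bigl(p_i^{(k)}(t)-p_i(t)\bigr)
 =\frac{k!\,\mathrm{Cat}_k}{R\,(R-1)^k},
\]
where $\mathrm{Cat}_k=\binom{2k}{k}/(k+1)$ is the $k$th Catalan number.
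\end{proposition}

The proof is in the appendix. For $R=2$ we can take $w_i=m_i=1/2$ and
$\epsilon=4/d$. The error is then asymptotically at least
$\frac12k!\,(\epsilon/4)^k$, so the first term of~\eqref{eq:main} is optimal up
to the value of $C$. For $k=1$ and any $R>1$, the relative error is
asymptotically $1/(d(R-1)^2)$. This matches the growth of $\epsilon$ near the
threshold.

The time scale is also optimal, up to the constant in the exponent. Take $R=2$
again. In each unit of time, with probability at least $e^{-3(d+1)}$, every
recovery clock rings and no transmission is attempted. Hence $p_i(t)\to0$ as
$d\to\infty$ at the time $t=e^{4d}=e^{16/\epsilon}$. In contrast,
\eqref{eq:size} keeps $p_i^{(k)}(t)\ge31/64$ for all $t$ and all
$k\le1/(C\epsilon)$.

\section{Conclusion}

For independent initial states and $k\le1/(C\epsilon)$, the cumulant closure of
order $k$ approximates the stochastic SIS process with error
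$O(k!\,(C\epsilon)^k)$ over exponentially long times. The network and the rates
enter the bound only through quantities computed from the first-order
approximation, and the complete graph attains the bound up to constants. The
theorem does not cover low-degree networks with strong contacts, the critical
window, or long-time growth from a bounded number of infected nodes. We have not
optimized $C$. A much smaller constant would be needed to turn \eqref{eq:main}
into a numerical certificate for containment design on empirical networks.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}

Here $m_i\equiv m_*=1-1/R$. By symmetry, $h_S$ depends only on $|S|$, and we
denote it by $\xi_{|S|}$. Equation~\eqref{eq:h} becomes
\begin{multline}\label{eq:sym}
 \frac{\dot\xi_{r+1}}{r+1}=\Bigl(1-R-\frac rd\Bigr)\xi_{r+1}
 +R\Bigl(1-\frac rd\Bigr)\xi_{r+2}\\
 +R\sum_{l=0}^r\binom rl\Bigl(1-\frac ld\Bigr)\xi_{l+1}\xi_{r-l+1}
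 +\frac{rR}{d}[Q_{ij}]_T .
\end{multline}
In the last term, which is absent for $r=0$, the set $T$ consists of $r-1$ nodes
other than $i$ and $j$. The coefficient $[Q_{ij}]_T$ is a polynomial in the
$\xi_s$ that does not depend on $d$. The $\xi_s$ beyond the order of the closure
are zero.

Substitute $\xi_{r+1}=r!\,d^{-r}\chi_r$ and put
$\chi(\zeta)=\sum_r\chi_r\zeta^r$. The resulting system is polynomial in the
$\chi_r$ and $1/d$, and the terms coming from $H_{ij}=K_{ij}$ carry a factor
$1/d$. By continuous dependence on parameters, its solution converges on bounded
time intervals, as $d\to\infty$, to the solution of
\begin{equation}\label{eq:limit}
 \dot\chi_r=(r+1)R\,[\zeta^r]\Bigl((m_*-\chi)
 \bigl(\zeta(R^{-1}+\chi)^2-\chi\bigr)\Bigr),\qquad\chi_r(0)=0 .
\end{equation}
Here $[\zeta^r]$ extracts a coefficient.

The system~\eqref{eq:limit} is triangular. We have $\chi_0\equiv0$. For
$r\ge1$, the right side is $-(r+1)(R-1)\chi_r$ plus a polynomial in
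$\chi_1,\dots,\chi_{r-1}$. The solution is therefore global, and it converges as
$t\to\infty$ to the unique stationary solution with $\chi_0=0$. That solution is
given by the Catalan equation $\chi=\zeta(R^{-1}+\chi)^2$, so
\[
 \lim_{t\to\infty}\chi_r(t)=\mathrm{Cat}_r\,R^{-r-1}\qquad(r\ge1).
\]

Now compare the closures of orders $k$ and $k+1$. Set
\[
 e_s=d^k\bigl(\xi_s^{(k+1)}-\xi_s^{(k)}\bigr),\qquad1\le s\le k+1 .
\]
As $d\to\infty$, we have $e_{k+1}\to k!\,\chi_k$, and all the unscaled variables
of both closures tend to zero, uniformly on bounded time intervals. Subtract the
two copies of~\eqref{eq:sym} and apply the mean value theorem. This gives a
linear system for $e_1,\dots,e_k$, forced by $e_{k+1}$, whose coefficients
converge to those of
\[
 \dot e_s=s\bigl(-(R-1)e_s+Re_{s+1}\bigr),\qquad e_s(0)=0 .
\]
Hence the $e_s$ converge to the solution of this system. Letting $t\to\infty$
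gives
\[
 e_1\to\Bigl(\frac R{R-1}\Bigr)^kk!\,\mathrm{Cat}_k\,R^{-k-1}
 =\frac{k!\,\mathrm{Cat}_k}{R\,(R-1)^k}.
\]
Finally, $e_1=d^k(p_i^{(k)}-p_i^{(k+1)})$. For fixed $t$,
Theorem~\ref{thm:main} with $\epsilon=1/(dm_*^2)$ gives
$p_i^{(k+1)}-p_i=O(d^{-k-1})$. The proposition follows.\qed

\end{document}
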